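\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amssymb}
\usepackage{amsmath}
\usepackage{hyperref}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newtheorem{assumption}{Assumption}

\begin{document}

\title{A Short Complexity Proof for the Inexact Augmented Lagrangian Method under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Complexity Proof for iALM under $(L_0,L_1)$-Smoothness}
\institute{}
\maketitle

\begin{abstract}
Vyguzov and Stonyakin bounded the number of gradient evaluations made by an inexact augmented Lagrangian method on linearly constrained convex problems with an $(L_0,L_1)$-smooth objective. Their proof imports one convergence theory for the outer iterations and another for the two-stage inner solver.

We prove the same bound for the same method without quoting any convergence result. One identity controls the objective error, the infeasibility, the multipliers and the smoothness of the subproblems. For the inner solver, convexity shows that the classical descent inequality holds along a gradient step with the smoothness constant of its starting point. The exponential estimates customary for this function class are therefore not needed.
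\end{abstract}

\section{Introduction}

This paper concerns the problem
\begin{equation}\label{eq:problem}
\min_{x\in Q}\ f(x)\quad\text{s.t.}\quad Ax=b,
\end{equation}
in which $Q\subset\mathbb R^n$ is compact and convex with diameter $R$, $A\in\mathbb R^{p\times n}$, $b\in\mathbb R^p$, and $f:\mathbb R^n\to\mathbb R$ is convex and $(L_0^f,L_1^f)$-smooth on $\mathbb R^n$. Norms are Euclidean for vectors and spectral for matrices.

\begin{definition}[\cite{zhang}]
Let $L_0,L_1>0$. A twice differentiable function $F$ is \emph{$(L_0,L_1)$-smooth} on a set $S$ if
\begin{equation}\label{eq:smooth}
\|\nabla^2F(x)\|\le L_0+L_1\|\nabla F(x)\|,\qquad x\in S.
\end{equation}
\end{definition}

The condition comes from the study of gradient clipping \cite{zhang}. Gradient and accelerated methods for convex functions of this class were analyzed in \cite{li}, \cite{gorbunov}, \cite{vankov} and \cite{tyurin}, and nearly matching upper and lower oracle bounds appear in \cite{everest}.

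For problem \eqref{eq:problem}, Vyguzov and Stonyakin \cite{vs} use the inexact augmented Lagrangian method (iALM), which alternates multiplier updates with approximate minimization of
\[
\mathcal L_\beta(x,y)=f(x)+\langle y,Ax-b\rangle+\frac\beta2\|Ax-b\|^2 .
\]
Their main result \cite[Theorem 4]{vs} is an explicit ergodic complexity bound, of order $1/\varepsilon$ for a fixed number of outer iterations.\footnote{We refer to the version of \cite{vs} with a compact set $Q$ and the two-stage inner solver. A revised version removes $Q$ and changes the inner solver; that variant is not treated here.} The proof takes a one-step inequality and an ergodic theorem from Xu \cite{xu}, bounds the multipliers by a further argument, and then quotes the complexity of the inner solver from Vankov et al.\ \cite{vankov}. The analysis in \cite{vankov} rests in turn on exponential growth bounds, estimates for the conjugate of $e^t-t-1$, and a convergence rate for the gradient method.

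We replace this chain by a direct argument. Our contributions are the following.
\begin{itemize}
\item A single quadratic inequality for $\|y^k\|$ gives both ergodic estimates and the multiplier bound (Lemma~\ref{lem:outer}).
\item For a convex function, the classical descent inequality holds along the gradient step from $x$ with the constant $L_0+L_1\|\nabla F(x)\|$ (Lemma~\ref{lem:descent}). The proof takes a few lines and uses no Gr\"onwall inequality. It needs \eqref{eq:smooth} only on a sublevel set, which is what is available for $\mathcal L_\beta$.
\item Each stage of the inner solver is then bounded by one telescoping sum (Theorem~\ref{th:inner}). This gives the theorem of \cite{vs} for all three step sizes considered there, with $18$ in place of the constant $13+18/e$ (Theorem~\ref{th:main}).
\end{itemize}

Several ingredients are known. Reading the infeasibility of an averaged point from the last multiplier is standard for dual methods \cite{nedic}, \cite{nedelcu}. The Hessian estimate in Proposition~\ref{prop:smooth} follows \cite{vs}. Monotonicity of the gradient norm under small gradient steps is proved in \cite{li} and \cite[Lemma 3.2]{gorbunov}. There it is deduced from local smoothness estimates, whereas we obtain it first and use it to avoid them. Counting early steps by a fixed drop in the squared distance is the idea of \cite[Theorem 3.3]{gorbunov}. Our treatment of the accelerated stage is the argument of \cite{nesterov}, written with a potential function.

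\section{Minimization scheme}

Algorithm~\ref{alg:ialm} is the outer loop of \cite{vs}. The dual step size, denoted there by $\rho_k$, equals $\beta_k$.

\begin{algorithm}[H]
\caption{Inexact Augmented Lagrangian Method}\label{alg:ialm}
\begin{algorithmic}[1]
\Require $x^0\in Q$, $y^0=0$, penalties $\beta_k>0$, tolerances $\varepsilon_k>0$.
\For{$k=0,\ldots,K-1$}
\State Put $F_k=\mathcal L_{\beta_k}(\cdot,y^k)$ and take a starting point $x_s^k\in Q$, for example $x^k$.
\State Compute $x^{k+1}$ with $F_k(x^{k+1})-\min_QF_k\le\varepsilon_k$ by Algorithm~\ref{alg:inner}.
\State $y^{k+1}=y^k+\beta_k(Ax^{k+1}-b)$.
\EndFor
\end{algorithmic}
\end{algorithm}

The inner solver is built from the gradient step $T(x)=x-\eta g$, where $g=\nabla F(x)$ and $\eta$ is any of the step sizes of \cite{vankov}:
\begin{gather*}
\eta^*=\frac1{L_1\|g\|}\ln\Bigl(1+\frac{L_1\|g\|}{L_0+L_1\|g\|}\Bigr),\\
\eta^{\rm si}=\frac1{L_0+\frac32L_1\|g\|},\qquad
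\eta^{\rm cl}=\min\Bigl\{\frac1{2L_0},\frac1{3L_1\|g\|}\Bigr\}.
\end{gather*}
At $g=0$ these are defined by continuity. The second loop of Algorithm~\ref{alg:inner} is AGMsDR \cite{nesterov}, with the minimizer $v_j$ of its estimate function written explicitly. Its parameter $L$ is not fixed in \cite{vs}. We take $L=\frac52L_0$, the value for which the usual rate $2LR^2/j^2$ matches the constant $5$ used there.

\begin{algorithm}[H]
\caption{Two-Stage Acceleration Procedure \cite{vankov}, \cite{vs}}\label{alg:inner}
\begin{algorithmic}[1]
\Require $F$, $F^\star=\min_QF$, starting point $x_s\in Q$, constants $L_0,L_1$, tolerance $\delta>0$.
\State $x=x_s$, \ $\theta=L_0/(5L_1^2)$, \ $L=\frac52L_0$.
\While{$F(x)-F^\star>\theta$} \Comment{first stage}
\State $x\gets T(x)$.
\EndWhile
\State $x_0=v_0=x$, \ $\Gamma_0=0$, \ $j=0$.
\While{$F(x_j)-F^\star>\delta$} \Comment{second stage}
\State Let $w_j$ minimize $F$ on the segment $[v_j,x_j]$, and put $x_{j+1}=T(w_j)$.
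\State Find $a_j>0$ with $La_j^2=\Gamma_j+a_j$, and put $\Gamma_{j+1}=\Gamma_j+a_j$.
\State $v_{j+1}=v_j-a_j\nabla F(w_j)$, \ $j\gets j+1$.
\EndWhile
\State \Return $x_j$.
\end{algorithmic}
\end{algorithm}

As in \cite{vs}, a step $T$ costs one gradient evaluation and a line search costs at most $m\ge1$.

\section{Ergodic convergence rate analysis}\label{sect:analysis}

\subsection{Basic facts}

\begin{assumption}\label{as:main}
Problem \eqref{eq:problem} has a KKT point $(x^\star,y^\star)$, and the points $x^{k+1}$ returned in Algorithm~\ref{alg:ialm} are admissible for their subproblems, that is, they lie in $Q$.
\end{assumption}

The second condition spells out the assumption in \cite{vs} that the iterates exist. The proof there uses it in this form when it applies the results of \cite{xu}, and Remark~\ref{rem:Q} shows that the theorem is false without it.

The KKT conditions state that $x^\star\in Q$, $Ax^\star=b$ and $-\nabla f(x^\star)-A^\top y^\star\in N_Q(x^\star)$. By convexity they imply
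\begin{equation}\label{eq:kkt}
f(x)-f(x^\star)\ge-\langle y^\star,Ax-b\rangle,\qquad x\in Q.
\end{equation}
We also use the identity
\begin{equation}\label{eq:identity}
\boxed{\ \|y+\beta(Ax-b)\|^2-\|y\|^2=2\beta\bigl(\mathcal L_\beta(x,y)-f(x)\bigr).\ }
\end{equation}

\subsection{Analysis of the outer iterations}

Fix $C_\varepsilon>0$ and suppose from now on that
\begin{equation}\label{eq:budget}
\sum_{k=0}^{K-1}\beta_k\varepsilon_k\le\frac{C_\varepsilon}2 .
\end{equation}
For $1\le k\le K$ put
\[
B_k=\sum_{t<k}\beta_t,\qquad
\overline x^k=\frac1{B_k}\sum_{t<k}\beta_tx^{t+1},\qquad
Y=2\|y^\star\|+\sqrt{C_\varepsilon}.
\]

\begin{lemma}\label{lem:outer}
Under Assumption~\ref{as:main}, after $k\ge1$ outer iterations we have $\|y^k\|\le Y$ and
\[
|f(\overline x^k)-f(x^\star)|\le\frac{4\|y^\star\|^2+C_\varepsilon}{2B_k},\qquad
\|A\overline x^k-b\|\le\frac{(1+\|y^\star\|)^2+C_\varepsilon}{2B_k}.
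\]
\end{lemma}

\begin{proof}
Since $F_t(x^{t+1})\le F_t(x^\star)+\varepsilon_t=f(x^\star)+\varepsilon_t$, identity \eqref{eq:identity} gives
\[
\|y^{t+1}\|^2-\|y^t\|^2\le2\beta_t\bigl(f(x^\star)-f(x^{t+1})+\varepsilon_t\bigr).
\]
Sum over $t<k$ and use convexity to get the right inequality below. The left one follows from \eqref{eq:kkt}, because $y^k=B_k(A\overline x^k-b)$. With $s=\|y^\star\|$,
\begin{equation}\label{eq:sandwich}
-s\|y^k\|\le B_k\bigl(f(\overline x^k)-f(x^\star)\bigr)\le\tfrac12\bigl(C_\varepsilon-\|y^k\|^2\bigr).
\end{equation}
Comparing the two ends yields $\|y^k\|\le s+D$, where $D=\sqrt{s^2+C_\varepsilon}$. Now $D\le s+\sqrt{C_\varepsilon}$ gives the multiplier bound, and $D\le(1+D^2)/2$ gives the feasibility bound. Finally, $sD\le(s^2+D^2)/2$ gives $s\|y^k\|\le2s^2+C_\varepsilon/2$, so \eqref{eq:sandwich} gives the objective bound. \qed
\end{proof}

\subsection{$(L_0,L_1)$-smoothness of the subproblems}

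As in \cite{vs}, let $f^\star$ be a lower bound for $f$. After simplification, the constant assigned to the $k$th subproblem in \cite[Proposition 1]{vs} is
\begin{equation}\label{eq:L0}
\begin{gathered}
L_{0,k}=L_0^f+\beta_k\|A^\top A\|+L_1^f\|A\|\,(2Y+W_k),\\
W_k=\sqrt{Y^2+2\beta_k\bigl(F_k(x_s^k)-f^\star\bigr)} .
\end{gathered}
\end{equation}

\begin{proposition}\label{prop:smooth}
Under Assumption~\ref{as:main}, the function $F_k$ is $(L_{0,k},L_1^f)$-smooth on $S_k=\{x\in\mathbb R^n:F_k(x)\le F_k(x_s^k)\}$. This remains true if the term $2Y$ is deleted from \eqref{eq:L0}.
\end{proposition}

The proof is in Appendix~\ref{ap:smooth}.

Following \cite{vs}, we write $L_0^{\mathcal L}$ for a common upper bound of the numbers $L_{0,k}$, for instance their maximum. The $k$th subproblem is solved with $L_1=L_1^f$ and any $L_0\in[L_{0,k},L_0^{\mathcal L}]$.

\subsection{Analysis of the overall iterations}

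Fix a subproblem and drop the index $k$. Then $F$ is convex and satisfies \eqref{eq:smooth} on its sublevel set $S$. Its Hessian is locally bounded on $\mathbb R^n$, because that of $f$ is, so $\nabla F$ can be recovered by integrating it along segments.

\begin{lemma}[Descent inequality]\label{lem:descent}
Let $x\in S$, $g=\nabla F(x)$ and $\ell=L_0+L_1\|g\|$. Then
\[
F(x)-F(x-\eta g)\ge\Bigl(\eta-\frac{\ell\eta^2}2\Bigr)\|g\|^2,\qquad0\le\eta\le\frac1\ell .
\]
\end{lemma}

\begin{proof}
Put $z_t=x-tg$ and $H_t=\int_0^t\nabla^2F(z_r)\,dr$, so that $\nabla F(z_t)=(I-H_t)g$. Let $\tau$ be the largest number in $[0,1/\ell]$ with $H_\tau\preceq I$. For $0\le t\le\tau$, convexity gives $0\preceq H_t\preceq H_\tau\preceq I$, and hence
\[
\langle\nabla F(z_t),g\rangle\ge0,\qquad\|\nabla F(z_t)\|\le\|g\| .
\]
By the first inequality $F(z_t)$ is nonincreasing on $[0,\tau]$, so $z_t\in S$. The second then gives $\nabla^2F(z_t)\preceq\ell I$. Thus $H_t\preceq t\ell I$ on $[0,\tau]$. If $\tau<1/\ell$, then $\|H_\tau\|<1$, and by continuity $\tau$ is not maximal. So $\tau=1/\ell$, and
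\[
F(x)-F(z_\eta)=\int_0^\eta\langle(I-H_t)g,g\rangle\,dt\ge\|g\|^2\int_0^\eta(1-t\ell)\,dt ,
\]
as claimed. \qed
\end{proof}

To treat the three step sizes together, put $\sigma=L_0\eta$ and $h=L_1\eta\|g\|$. Each of them satisfies
\begin{equation}\label{eq:steps}
\sigma+h=\eta\ell\le1,\qquad h\le\tfrac34,\qquad\max\{\sigma,h\}\ge\tfrac13 .
\end{equation}
Indeed, $\eta^{\rm si}$ has $\sigma+\frac32h=1$, and $\eta^{\rm cl}$ has $\max\{2\sigma,3h\}=1$. For $\eta^*$, with $\gamma=L_1\|g\|/\ell<1$, we have $h=\ln(1+\gamma)\le\ln2$ and $\sigma+h=\ln(1+\gamma)/\gamma\in[\ln2,1]$, while $\frac23<\ln2<\frac34$.

Let $M=\max\{L_0,L_1\|g\|\}$. Then $\ell\le2M$, and \eqref{eq:steps} gives $\frac1{3M}\le\eta\le\frac1\ell$. The factor $\eta-\ell\eta^2/2$ increases on this interval, so it is at least $\frac1{3M}-\frac1{9M}\ge\frac1{5M}$. Therefore
\begin{equation}\label{eq:decrease}
F(x)-F(T(x))\ge\frac{\|g\|^2}{5M},\qquad x\in S .
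\end{equation}

\begin{theorem}[Cost of one subproblem]\label{th:inner}
Suppose that Algorithm~\ref{alg:inner} does not return a point outside $Q$. Then it stops after at most
\[
(m+1)R\sqrt{\frac{5L_0}\delta}+18(L_1R)^2
\]
gradient evaluations.
\end{theorem}

The proof is in Appendix~\ref{ap:inner}. It does not require the minimizer of $F$ over $Q$ to be an unconstrained minimizer, and intermediate points may leave $Q$.

\begin{theorem}[Ergodic iteration complexity]\label{th:main}
Let Assumption~\ref{as:main} hold, let $\varepsilon,C_\beta,C_\varepsilon>0$, and let $K$ be a positive integer. Take $\beta_k=C_\beta/(K\varepsilon)$, or any positive penalties with sum $C_\beta/\varepsilon$, and tolerances satisfying \eqref{eq:budget}. Then
\begin{align*}
|f(\overline x^K)-f(x^\star)|&\le\frac{2\varepsilon\|y^\star\|^2}{C_\beta}+\frac\varepsilon2\frac{C_\varepsilon}{C_\beta},\\
\|A\overline x^K-b\|&\le\frac{\varepsilon(1+\|y^\star\|)^2}{2C_\beta}+\frac\varepsilon2\frac{C_\varepsilon}{C_\beta}.
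\end{align*}
For $\varepsilon_k=C_\varepsilon\varepsilon/(2C_\beta)$, the tolerances selected in the proof in \cite{vs}, Algorithm~\ref{alg:ialm} evaluates $\nabla f$ at most
\[
T_K=(m+1)KR\sqrt{\frac{10\,C_\beta L_0^{\mathcal L}}{C_\varepsilon\,\varepsilon}}+18K(L_1^fR)^2
\]
times.
\end{theorem}

\begin{proof}
The two estimates are Lemma~\ref{lem:outer} with $B_K=C_\beta/\varepsilon$. The stated tolerances satisfy \eqref{eq:budget} with equality. By Proposition~\ref{prop:smooth}, Theorem~\ref{th:inner} applies to each of the $K$ subproblems in turn, with $L_0\le L_0^{\mathcal L}$ and $\delta=C_\varepsilon\varepsilon/(2C_\beta)$. Adding the costs gives $T_K$. \qed
\end{proof}

Since $18<13+18/e$, this contains \cite[Theorem 4]{vs}.

\begin{remark}[The role of $Q$]\label{rem:Q}
The inner solver never projects, so the condition $x^{k+1}\in Q$ cannot be omitted, here or in \cite{vs}. Take $f(\xi_1,\xi_2)=\frac12(\xi_1-10)^2$ and $Q=[-1,1]^2$, with the constraint $\xi_2=0$. Then $x^\star=(1,0)$ and $y^\star=0$. Let $K=\varepsilon=C_\beta=C_\varepsilon=L_0^f=1$ and $\varepsilon_0=\frac12$, start at the origin, and use $\eta^{\rm si}$ with $L_0=L_{0,0}$. As $L_1^f\to0$ we have $L_0\to2$, and the solver stops after one step at a point tending to $(5,0)$. So $|f(\overline x^1)-f(x^\star)|\to28$, whereas the bound is $\frac12$.

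For $Q=\mathbb R^n$ the condition holds automatically. Our proof applies to that case unchanged if the subproblems have minimizers and $R$ bounds the distances from each starting point to a minimizer and to the returned point.
\end{remark}

\section{Conclusion}

The complexity bound of \cite{vs} follows from identity \eqref{eq:identity}, the descent inequality of Lemma~\ref{lem:descent}, and three telescoping sums. Generalized smoothness enters the analysis of the inner solver only through that lemma. We have kept the method as it is, so its stopping tests still use the optimal values of the subproblems, and its constants still involve $\|y^\star\|$.

\appendix

\section{Remaining Proofs for Section~\ref{sect:analysis}}

\subsection{Proof of Proposition~\ref{prop:smooth}}\label{ap:smooth}

\begin{proof}
Let $x\in S_k$ and $q=y^k+\beta_k(Ax-b)$. We have $\|y^k\|\le Y$ by Lemma~\ref{lem:outer} (trivially if $k=0$), so \eqref{eq:identity} gives $\|q\|\le W_k$. Since $\nabla f(x)=\nabla F_k(x)-A^\top q$ and $\nabla^2F_k=\nabla^2f+\beta_kA^\top A$,
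\[
\|\nabla^2F_k(x)\|\le L_0^f+\beta_k\|A^\top A\|+L_1^f\bigl(\|A\|W_k+\|\nabla F_k(x)\|\bigr),
\]
which proves both claims. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{th:inner}}\label{ap:inner}

\begin{proof}
Let $u$ minimize $F$ over $Q$, and put $\Delta=F-F(u)$. By \eqref{eq:decrease} and the choice of $w_j$, neither a step nor a line search increases $F$, so $T$ is applied only at points of $S$. Every point produced by $T$ either fails a stopping test, or is returned and lies in $Q$. In both cases $\Delta\ge0$ there. Hence, at every point $x$ where $T$ is applied, \eqref{eq:decrease} and convexity give
\begin{equation}\label{eq:gap}
\frac{\|g\|^2}{5M}\le\Delta(x)\le\langle g,x-u\rangle\le\|g\|\,\|x-u\| .
\end{equation}
Let $N_1$ and $N_2$ be the numbers of iterations in the two stages.

\smallskip\noindent\emph{First stage.} For a step $x^+=x-\eta g$, \eqref{eq:gap} and Lemma~\ref{lem:descent} give
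\begin{align*}
\|x-u\|^2-\|x^+-u\|^2&\ge2\eta\Delta(x)-\eta^2\|g\|^2\\
&\ge2\eta\Delta(x^+)+\eta^2\|g\|^2(1-\eta\ell)\ge0 .
\end{align*}
So all iterates of this stage are within distance $R$ of $u$. Unless the step is the last one, $\Delta(x^+)>\theta$, and $L_1^2\|x-u\|^2$ drops by at least
\[
\tfrac25\sigma+h^2(1-\sigma-h)\ge\tfrac2{27}.
\]
To check this inequality, use \eqref{eq:steps}. If $\sigma\ge\frac13$, the first term suffices. Otherwise $\frac13\le h\le\frac34$, and the left side is at least $(1-h)\min\{\frac25,h^2\}\ge\min\{\frac1{10},\frac2{27}\}$.

Before the last step we still have $L_1\|x-u\|\ge\frac15$. This follows from the two ends of \eqref{eq:gap} if $L_1\|g\|\ge L_0$, and from $\theta<\|g\|\,\|x-u\|$ otherwise. Thus the stage ends, and $\frac2{27}(N_1-1)+\frac1{25}\le(L_1R)^2$ if $N_1\ge1$. For $N_1\ge2$ the left side is at least $N_1/18$, so
\begin{equation}\label{eq:N1}
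N_1\le18(L_1R)^2\qquad\text{whenever }N_1\ne1 .
\end{equation}

\smallskip\noindent\emph{Second stage.} Let $g=\nabla F(w_j)$. Since $\Delta(w_j)\le\theta$, \eqref{eq:gap} rules out $L_1\|g\|>L_0$. So $5M=2L$, and \eqref{eq:decrease} together with $La_j^2=\Gamma_{j+1}$ gives
\[
a_j^2\|g\|^2\le2\Gamma_{j+1}\bigl(\Delta(w_j)-\Delta(x_{j+1})\bigr).
\]
The line search ensures $\Delta(w_j)\le\Delta(x_j)$ and $\langle g,v_j-w_j\rangle\ge0$. By \eqref{eq:gap}, the latter gives $\langle g,v_j-u\rangle\ge\Delta(w_j)$. Therefore
\begin{align*}
\|v_{j+1}-u\|^2-\|v_j-u\|^2&\le-2a_j\Delta(w_j)+a_j^2\|g\|^2\\
&\le2\Gamma_j\Delta(x_j)-2\Gamma_{j+1}\Delta(x_{j+1}).
\end{align*}
Summation yields $2\Gamma_j\Delta(x_j)\le R^2$. Moreover $\Gamma_1=1/L$ and
\[
\sqrt{\Gamma_{j+1}}-\sqrt{\Gamma_j}\ge\frac{a_j}{2\sqrt{\Gamma_{j+1}}}=\frac1{2\sqrt L},
\]
so $\Delta(x_j)\le2LR^2/(j+1)^2$ for $j\ge1$. If iteration $0$ is executed, the same bound holds for $j=0$, because \eqref{eq:gap} at $w_0=x_0$ gives $\|g\|\le2LR$ and $\Delta(x_0)\le\|g\|R$. Iteration $j$ is executed only if $\Delta(x_j)>\delta$. Hence
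\begin{equation}\label{eq:N2}
N_2\le R\sqrt{2L/\delta}=R\sqrt{5L_0/\delta}.
\end{equation}

\smallskip\noindent\emph{Total cost.} The cost is at most $N_1+(m+1)N_2$, so \eqref{eq:N1} and \eqref{eq:N2} prove the theorem unless $N_1=1$. If $N_1=1$ and $N_2\ge1$, the cost is at most $(m+1)N_2$, because $v_0=x_0$ makes the first line search unnecessary. If $N_1=1$ and $N_2=0$, the only step joins two points of $Q$, so $\eta\|g\|\le R$. Together with $\theta<\|g\|R$, this gives $h\le L_1R$ and $\sigma/5=L_1^2\eta\theta\le(L_1R)^2$. By \eqref{eq:steps} we get $(L_1R)^2\ge\frac1{15}$, so the cost $1$ is again within the bound. \qed
\end{proof}

\end{document}
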